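\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bd}{\bar\delta}
\newcommand{\flag}{\mathrm{flag}}
\newcommand{\pred}{\mathrm{pred}}

\title{Sharp complexity of adaptive cubic regularization\\ when a random Hessian is kept after rejected steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubic regularization method of Bellavia, Gurioli and Morini keeps its Hessian approximation while trial steps fail the acceptance test. For random approximations, its $O(\epsilon^{-3/2})$ complexity was proved with a failure probability of order $\epsilon^{3/2}$ per draw. We determine its worst-case expected complexity, on functions with bounded and Lipschitz Hessian, when each draw is only known to be bounded and to be accurate with probability $p$. Suppose that very successful steps multiply the regularization parameter by $\gamma_1<1$. For fixed $p$, the complexity is $\Theta(\epsilon^{-3/2-\log p/\log\gamma_1})$ if $\sqrt{\gamma_1}<p<1$ and $\Theta(\epsilon^{-2})$ if $0<p<\sqrt{\gamma_1}$. The order $\epsilon^{-3/2}$ survives if and only if $1-p=O(1/\log(1/\epsilon))$. On strongly convex functions, with accurate model minimization, quadratic convergence can degrade to linear convergence for every $p<1$, and we find the exact order of the number of gradient evaluations. Finally, for exact model minimization, we characterize the tail bounds on the Hessian error that restore the order $\epsilon^{-3/2}$. The usual Bernstein sample size gives such a tail bound for any fixed failure probability.
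\end{abstract}

\section{Introduction}
Adaptive Regularization with Cubics (ARC) is a family of second-order methods for the problem
\[
\min_{x\in\R^n} f(x).
\]
If $f$ is bounded below and has a Lipschitz Hessian, these methods reach $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ evaluations \cite{NP,ARC2,Birgin}, and no method has a better dimension-free order \cite{CDHS}.

Bellavia, Gurioli and Morini \cite{BGM} retain this order with an approximate Hessian $B_k$ whose accuracy is chosen dynamically. The requested accuracy is a constant for long steps and a multiple of $\|\nabla f(x_k)\|$ for short ones. Their main application is the finite sum
\begin{equation}\label{sum}
f(x)=\frac1N\sum_{i=1}^N\phi_i(x),
\end{equation}
for which $B_k$ is obtained by sampling and meets the request only with some probability $p=1-\bd$. They take $\bd=O(\epsilon^{3/2})$, so that with high probability no draw fails during the whole run. For arbitrary bounded matrices they obtain $O(\epsilon^{-2})$ successful iterations under a Cauchy condition. Their conclusions ask for a stochastic analysis of the method in the presence of failures.

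Such analyses exist for ARC variants that use a new random model at every iteration, and there a fixed $p>1/2$ suffices \cite{CS,BG,SX}. One might expect the same for the method of \cite{BGM}. That method, however, keeps $B_k$ when a step fails the acceptance test, which is natural when Hessians are expensive. We show that this changes the order of the complexity. A single bad matrix can cause rejections until the regularization parameter is of order $1/\|\nabla f(x_k)\|$, and only a long unbroken run of good matrices undoes the effect.

Our results hold for functions with bounded, Lipschitz Hessian and for bounded matrices $B_k$. Let $\gamma_1$ be the factor by which a very successful step may reduce the regularization parameter, and let $\ell=\log(1/\epsilon)$. For fixed $p\in(0,1)$, the worst-case expected number of successful iterations has the following exact orders.

\begin{center}
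\begin{tabular}{ll@{\qquad}ll}
\toprule
\multicolumn{2}{l}{General $f$} & \multicolumn{2}{l}{Strongly convex $f$}\\
\midrule
$p>\sqrt{\gamma_1}$ & $\epsilon^{-3/2-\log p/\log\gamma_1}$ & $p>1/2$ & $\ell^{\,\log_2(1/p)}$\\
$p=\sqrt{\gamma_1}$ & $\epsilon^{-2}/\ell$ & $p=1/2$ & $\ell/\log\ell$\\
$p<\sqrt{\gamma_1}$ & $\epsilon^{-2}$ & $p<1/2$ & $\ell$\\
\bottomrule
\end{tabular}
\end{center}

On the left, the lower bounds hold for every admissible choice of steps and parameter updates, and the upper bounds hold when the factor $\gamma_1$ is actually applied. On the right, the upper bounds hold for every such choice, and the lower bounds hold when the model is minimized accurately enough, for instance exactly. All the examples have two variables and unbiased Hessian estimates.

We also let $p$ depend on $\epsilon$. The requirement $\bd=O(\epsilon^{3/2})$ can be relaxed to $\bd=O(1/\ell)$, and no further. In the strongly convex case, the bound $O(\log\ell)$ on successful iterations survives exactly when $\bd=O(1/\log\ell)$. If rejected steps are counted too, the strongly convex worst case is $\Theta(\ell)$ for every fixed $p<1$.

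The lower bounds concern this algorithm, and they concern what follows from a success probability alone. Information on the \emph{size} of a failure can restore the optimal order. For exact model minimization we determine precisely which tail bounds do so. We also show that the sample size prescribed in \cite{BGM} gives $O(\epsilon^{-3/2})$ expected iterations for any fixed $\bd$, provided the component Hessians are bounded and the factor $\gamma_1$ is applied.

Section \ref{frame} states the algorithm and the probabilistic model, and Section \ref{param} collects the basic estimates. Sections \ref{compl} and \ref{local} prove the two halves of the table. Section \ref{fs} treats finite sums and tail bounds, and Section \ref{rel} compares the results with earlier work.

\medskip\noindent
{\bf Notations.} We use Euclidean and spectral norms, and write $g_k=\nabla f(x_k)$ and $\Delta_k=\nabla^2f(x_k)-B_k$. The letter $c$ denotes a positive constant that may change at each occurrence; numbered constants stay fixed. Constants depend only on the parameters of the algorithm and on the quantities $\chi,\kappa,L,\Gamma,\zeta_*,\mu,\Psi$ introduced below. They do not depend on $n$, $\epsilon$ or $p$, except in statements made for fixed $p$. ``Small $\epsilon$'' means smaller than such a constant.

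\section{The adaptive regularization framework with random Hessians}\label{frame}
At iteration $k$, the model, the predicted decrease and the acceptance ratio are
\begin{gather*}
m_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks+\tfrac{\sigma_k}{3}\|s\|^3,\\
\pred_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\pred_k}.
\end{gather*}
For a fixed $\chi\ge0$, the trial step must satisfy
\begin{equation}\label{step}
m_k(s_k)<m_k(0),\qquad
\|\nabla m_k(s_k)\|\le\min\{\theta\|g_k\|,\ \chi\sigma_k\|s_k\|^2\}.
\end{equation}
The following is Algorithm 3.1 of \cite{BGM} in this notation.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2.1: ARC with dynamic Hessian accuracy \cite{BGM}}

\smallskip
{\bf Step 0.} The data are $x_0$, $\epsilon$, and parameters $C>0$, $\theta\in(0,1)$, $\alpha\in(0,\frac23)$, $0<\sigma_{\min}\le\sigma_0$, $0<\eta_1\le\eta_2<1-\frac32\alpha$, $0<\gamma_1<1<\gamma_2<\gamma_3$. Start with $k=0$ and $\flag=1$.

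\smallskip
{\bf Step 1.} Stop if $\|g_k\|\le\epsilon$.

\smallskip
{\bf Step 2.} Let $C_k=C$ if $\flag=1$, and $C_k=\alpha(1-\theta)\|g_k\|$ if $\flag=0$. Draw a symmetric matrix $B_k$, requesting $\|\Delta_k\|\le C_k$.

\smallskip
{\bf Step 3.} Find $s_k$ satisfying \eqref{step}.

\smallskip
{\bf Step 4.} If $\flag=1$, $\|s_k\|<1$ and $\alpha(1-\theta)\|g_k\|<C$, leave the iterate and the regularization parameter unchanged, put $\flag=0$, increment $k$ and return to Step 2.

\smallskip
{\bf Step 5.} Select $\sigma_{k+1}$ in
\[
\begin{array}{ll}
[\max\{\sigma_{\min},\gamma_1\sigma_k\},\sigma_k] & \text{if }\rho_k\ge\eta_2\quad\text{(very successful)},\\{}
[\sigma_k,\gamma_2\sigma_k] & \text{if }\eta_1\le\rho_k<\eta_2,\\{}
[\gamma_2\sigma_k,\gamma_3\sigma_k] & \text{if }\rho_k<\eta_1.
\end{array}
\]
If $\rho_k\ge\eta_1$ (successful), move to $x_{k+1}=x_k+s_k$, put $\flag=1$ if $\|s_k\|\ge1$ and $\flag=0$ otherwise, increment $k$ and return to Step 1.

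If $\rho_k<\eta_1$, keep $x_{k+1}=x_k$ and $B_{k+1}=B_k$, increment $k$ and return to Step 3.
}}
\end{center}

An \emph{implementation} is a rule that selects $s_k$ and $\sigma_{k+1}$, within the stated limits, from the history of the run. We use the following assumptions.

\begin{assumption}\label{Af}
The function $f$ is twice continuously differentiable, $\|\nabla^2f\|\le\kappa$, the Hessian is $L$-Lipschitz, and $f(x_0)-\inf f\le\Gamma$. Here $\kappa,L,\Gamma>0$.
\end{assumption}

\begin{assumption}\label{AB}
Every matrix drawn in Step 2 satisfies $\|B_k\|\le\kappa$. Conditionally on the history before the draw, it satisfies $\|\Delta_k\|\le C_k$ with probability at least $p=1-\bd\in(0,1)$.
\end{assumption}

\begin{assumption}\label{Asig}
At very successful iterations, $\sigma_{k+1}=\max\{\sigma_{\min},\gamma_1\sigma_k\}$.
\end{assumption}

Condition \eqref{step} includes global minimizers of $m_k$, with $\chi=0$. It also includes both stopping criteria analyzed in \cite[Section 4]{BGM}. The first, $\|\nabla m_k(s_k)\|\le\theta\min\{\|s_k\|^2,\|g_k\|\}$, gives $\chi=\theta/\sigma_{\min}$. The second, $\|\nabla m_k(s_k)\|\le\theta\min\{1,\|s_k\|\}\|g_k\|$, gives $\chi=\theta(1+\kappa/\sigma_{\min})/(1-\theta)$ by \eqref{b2} below.

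Let $K_\epsilon$ be the number of iterations and $S_\epsilon$ the number of successful ones. The run uses $S_\epsilon+1$ gradients and between $S_\epsilon$ and $2S_\epsilon$ matrices. For a given implementation, a \emph{worst-case} expectation is the supremum over all dimensions, functions and random matrices that satisfy the assumptions in force.

We divide the run into \emph{stages}: stage $j\ge1$ ends with the $j$th successful iteration. Let $z_j$ and $\tau_j$ be the iterate and the regularization parameter at its start. The parameter does not decrease before the end of a stage. At most one matrix is drawn with $\flag=0$ in stage $j$, and for this matrix we put
\[
\xi_j=\|\Delta_k\|/C_k.
\]
We put $\xi_j=0$ if there is no such matrix or if $j>S_\epsilon$. Stage $j$ is \emph{accurate} if $\xi_j\le1$. If $\F_j$ denotes the history up to the end of stage $j$, then $\{S_\epsilon\ge j\}\in\F_{j-1}$, and Assumption \ref{AB} gives
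\begin{equation}\label{cond}
\Pr(\xi_j\le1\mid\F_{j-1})\ge p.
\end{equation}

\section{The regularization parameter after an inaccurate Hessian}\label{param}
Throughout this section Assumption \ref{Af} holds and $\|B_k\|\le\kappa$. Put $\lambda_k=\sigma_k\|s_k\|$, so that $\nabla m_k(s_k)=g_k+B_ks_k+\lambda_ks_k$. From \eqref{step} we get
\begin{align}
\pred_k&>\tfrac13\lambda_k\|s_k\|^2,\label{b1}\\
(1-\theta)\|g_k\|&\le(\kappa+\lambda_k)\|s_k\|.\label{b2}
\end{align}
By Taylor's theorem, $(1-\rho_k)\pred_k$ is at most $\kappa\|s_k\|^2$, and also at most $\frac12\|\Delta_k\|\|s_k\|^2+\frac L6\|s_k\|^3$. Together with \eqref{b1}, this gives
\begin{equation}\label{b3}
(1-\rho_k)\lambda_k\le\min\left\{3\kappa,\ \tfrac32\|\Delta_k\|+\tfrac L2\|s_k\|\right\}.
\end{equation}
Since $\|g_k+B_ks_k\|\le(1+\chi)\sigma_k\|s_k\|^2$ and $\sigma_k\ge\sigma_{\min}$, Taylor's theorem for the gradient gives
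\begin{equation}\label{b4}
\|\nabla f(x_k+s_k)\|\le\|\Delta_k\|\|s_k\|+c\,\sigma_k\|s_k\|^2.
\end{equation}
The first lemma adapts the estimates of \cite[Sections 3 and 4]{BGM} to a matrix that may miss its requested accuracy.

\begin{lemma}\label{Liter}
There is $c_1\ge1$ with the following property. Let iteration $k$ of stage $j$ reach Step 5. Put $\xi=\xi_j$ if $\flag=0$ at this iteration, and $\xi=0$ otherwise. Then
\begin{itemize}
\item[i)] $\|\nabla f(x_k+s_k)\|\le c_1(\sigma_k+\xi)\|s_k\|^2$;
\item[ii)] if $\rho_k<\eta_2$, then $\sigma_k\le c_1\min\{1+\xi,\ 1/\|g_k\|\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Lambda=3\kappa/(1-\eta_2)$. If $\lambda_k\ge\Lambda$, then $\rho_k\ge\eta_2$ by \eqref{b3}, and i) follows from \eqref{b4} because $\|\Delta_k\|\le2\kappa\le\lambda_k$.

Suppose that $\lambda_k<\Lambda$. Then $(1-\theta)\|g_k\|\le(\kappa+\Lambda)\|s_k\|$ by \eqref{b2}, and multiplication by $\sigma_k$ gives $\sigma_k\|g_k\|\le c$. We claim that
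\begin{equation}\label{claim}
\|\Delta_k\|\le c(1+\xi)\|s_k\|.
\end{equation}
If $\flag=0$, then $\|\Delta_k\|=\xi\alpha(1-\theta)\|g_k\|\le\xi\alpha(\kappa+\Lambda)\|s_k\|$. If $\flag=1$, passing Step 4 requires either $\|s_k\|\ge1$ or $C\le\alpha(1-\theta)\|g_k\|\le\alpha(\kappa+\Lambda)\|s_k\|$. In both cases $\|s_k\|\ge c$, while $\|\Delta_k\|\le2\kappa$. This proves \eqref{claim}. Inserting it in \eqref{b4} gives i). Inserting it in \eqref{b3} gives $\sigma_k\le c(1+\xi)$ when $\rho_k<\eta_2$.
\end{proof}

By ii), every stage is finite. The parameter increases only when $\rho_k<\eta_2$, and then by a factor at most $\gamma_3$. Hence, with $\bar\sigma=\max\{\sigma_0,2\gamma_3c_1\}$ and $0<\epsilon\le1/2$,
\begin{equation}\label{sigmax}
\sigma_{k+1}\le\max\Big\{\sigma_0,\ \frac{\gamma_3c_1}{\min_{i\le k}\|g_i\|}\Big\}\le\frac{\bar\sigma}{\epsilon}
\qquad(k<K_\epsilon).
\end{equation}
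We count iterations as in \cite{Birgin}. Step 4 rejects at most one step per stage. If Step 5 rejects $U$ steps in total, then $\sigma_0\gamma_1^{S_\epsilon}\gamma_2^U\le\bar\sigma/\epsilon$. Therefore
\begin{equation}\label{KS}
S_\epsilon\le K_\epsilon\le c\,\big(S_\epsilon+\log(1/\epsilon)\big).
\end{equation}

\begin{lemma}\label{Lstage}
Let $k$ be the successful iteration of stage $j$, and put $\bar\xi_j=\max\{1,\xi_j\}$.
\begin{itemize}
\item[i)] Both $\sigma_k$ and $\tau_{j+1}$ are at most $\max\{\tau_j,\bar\sigma\bar\xi_j\}$. Under Assumption \ref{Asig},
\begin{equation}\label{rec}
\tau_{j+1}\le\max\{\gamma_1\tau_j,\ \bar\sigma\bar\xi_j\}.
\end{equation}
\item[ii)] $f(z_j)-f(z_{j+1})\ge c\,\|\nabla f(z_{j+1})\|^{3/2}\min\{\tau_j^{-1/2},\ \bar\xi_j^{\,-3/2}\}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{Liter}, a ratio below $\eta_2$ can occur in the stage only with a parameter at most $2c_1\bar\xi_j$. If $\tau_j$ exceeds this value, the first iteration that reaches Step 5 is very successful and has parameter $\tau_j$. Otherwise all parameters of the stage, and also $\tau_{j+1}$, are at most $2\gamma_3c_1\bar\xi_j$. This proves i).

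By \eqref{b1} and Lemma \ref{Liter},
\[
f(z_j)-f(z_{j+1})\ge\frac{\eta_1}{3}\sigma_k\|s_k\|^3
\ge c\,\|\nabla f(z_{j+1})\|^{3/2}\frac{\sigma_k}{(\sigma_k+\bar\xi_j)^{3/2}}.
\]
The last quotient is at least $2^{-3/2}\min\{\sigma_k^{-1/2},\sigma_{\min}\bar\xi_j^{\,-3/2}\}$, and ii) follows from i).
\end{proof}

Progress thus depends on the time since the last failure. Let $R_j$ be the number of consecutive accurate stages immediately before stage $j$, with $R_1=0$. For $b>1$ and an integer $J\ge1$, define
\[
W(b,J)=\sum_{i=0}^J(bp)^i.
\]
Keeping the last term, and then splitting the sum at $J/2$, we find
\begin{equation}\label{Wb}
p^J\le b^{-J}W(b,J)\le\frac{b}{b-1}\left(b^{-J/2}+e^{-\bd J/2}\right).
\end{equation}

\begin{lemma}\label{Lrun}
Let \eqref{cond} hold. Suppose that in every run the sum of $b^{\min\{R_j,J\}}$ over the accurate stages $j<S_\epsilon$ is at most $A$. Then
\[
\E S_\epsilon\le\frac{b}{b-1}\cdot\frac{A+2b^J\min\{J,1/\bd\}}{p\,W(b,J)}.
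\]
\end{lemma}
\begin{proof}
Put $a(i)=b^{\min\{i,J\}}$, $v(i)=\sum_{l\ge0}p^{l+1}a(i+l)$ and $h(i)=v(i)-v(0)$. The difference $a(i+l)-a(l)$ lies in $[0,b^J]$ and vanishes for $l\ge J$. Hence $0\le h\le b^J\min\{J,1/\bd\}$. Define
\[
Y_j=a(R_j)\mathbf 1_{\{\xi_j\le1\}}+h(R_{j+1})-h(R_j).
\]
Since $h(0)=0$ and $v(i)=p(a(i)+v(i+1))$, condition \eqref{cond} gives
\[
\E(Y_j\mid\F_{j-1})\ge p\big(a(R_j)+h(R_j+1)\big)-h(R_j)=\bd\,v(0).
\]
Summation by parts yields
\[
\bd\,v(0)=p\Big(1+\sum_{i=1}^J(b^i-b^{i-1})p^i\Big)\ge p(1-1/b)W(b,J).
\]
For every integer $m$, the sum of the $Y_j$ over $j\le\min\{m,S_\epsilon\}$ is at most $A+b^J+\sup h$. Its expectation is at least $\bd\,v(0)\,\E\min\{m,S_\epsilon\}$, because $\{S_\epsilon\ge j\}\in\F_{j-1}$. Letting $m\to\infty$ completes the proof.
\end{proof}

The lower bounds use a sequence $\zeta^{(1)},\zeta^{(2)},\dots$ of independent variables, each equal to zero with probability $p$. Let $G_i\le i-1$ be the number of consecutive zeros immediately before $\zeta^{(i)}$. The probability that $G_i=l$ is $\bd p^l$ for $l<i-1$ and $p^l$ for $l=i-1$. Hence
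\begin{equation}\label{G}
\Pr(G_i\ge l)\le p^l,\qquad \sum_{i\le m}\Pr(G_i=l)\le(1+m\bd)\,p^l.
\end{equation}

\section{Complexity analysis}\label{compl}
In this section we put
\begin{equation}\label{J}
b=\gamma_1^{-1/2},\qquad J=\left\lceil\frac{\log\epsilon}{\log\gamma_1}\right\rceil,\qquad
W_\epsilon=W(b,J)=\sum_{i=0}^J\Big(\frac{p}{\sqrt{\gamma_1}}\Big)^i.
\end{equation}
Then $\gamma_1\epsilon<\gamma_1^J\le\epsilon$. We show that the complexity is of order $\epsilon^{-2}/W_\epsilon$, uniformly for $p$ bounded away from zero.

\begin{theorem}\label{Tup}
Let Assumptions \ref{Af}--\ref{Asig} hold and let $0<\epsilon\le1/2$. Then
\[
\E K_\epsilon\le\frac{c}{p}\cdot\frac{\epsilon^{-2}}{W_\epsilon}.
\]
\end{theorem}
\begin{proof}
By \eqref{sigmax} and \eqref{rec},
\[
\tau_j\le\bar\sigma\max\{1,\gamma_1^{R_j}/\epsilon\}\le c\,\epsilon^{-1}\gamma_1^{\min\{R_j,J\}}.
\]
If $j<S_\epsilon$, then $\|\nabla f(z_{j+1})\|>\epsilon$. By Lemma \ref{Lstage}, an accurate stage $j<S_\epsilon$ therefore decreases $f$ by at least $c\,\epsilon^2b^{\min\{R_j,J\}}$. Thus Lemma \ref{Lrun} applies with $A=c\,\epsilon^{-2}$. Since $Jb^J\le c\,\epsilon^{-2}$, it gives the stated bound for $\E S_\epsilon$. The logarithm in \eqref{KS} is absorbed because $W_\epsilon\le c\,\epsilon^{-1/2}$.
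\end{proof}

For the lower bound, write $x=(u,v)\in\R^2$ and take
\begin{equation}\label{ex}
f(u,v)=\varphi(u),\qquad
B_k=\nabla^2f(x_k)+\zeta_k\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
Here $\varphi$ is nonincreasing, $0\le\varphi''\le\kappa/2$, $\|g_0\|\le1$, and Assumption \ref{Af} holds. Each call of Step 2 draws an independent $\zeta_k$. It vanishes with probability $p$, and otherwise $\zeta_*\le|\zeta_k|\le\kappa/2$ for a fixed $\zeta_*>0$. Assumption \ref{AB} then holds, and $B_k$ is unbiased when $\zeta_k$ has a symmetric law.

\begin{lemma}\label{Lex}
In example \eqref{ex}, every successful iteration of every implementation satisfies
\begin{equation}\label{short}
\sigma_k\|s_k\|^2\le3\|g_k\|/\eta_1.
\end{equation}
If in addition $\zeta_k\ne0$, then $\sigma_k\ge c/\|g_k\|$.
\end{lemma}
\begin{proof}
By convexity and \eqref{b1}, $\|g_k\|\|s_k\|\ge f(x_k)-f(x_k+s_k)\ge\frac{\eta_1}{3}\sigma_k\|s_k\|^3$, which is \eqref{short}.

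Let $\zeta_k\neq0$. Then $\det B_k=-\zeta_k^2$, so $\|B_k^{-1}\|\le\kappa/\zeta_*^2$. The $(1,1)$ entry of $B_k^{-1}$ and the second entry of $g_k$ vanish, so $g_k^TB_k^{-1}g_k=0$. With $w=g_k+B_ks_k$, completing the square gives
\[
\pred_k=\tfrac12g_k^TB_k^{-1}g_k-\tfrac12w^TB_k^{-1}w
\le\frac{\kappa}{2\zeta_*^2}(1+\chi)^2\lambda_k^2\|s_k\|^2.
\]
Comparison with \eqref{b1} shows that $\lambda_k\ge c$. On the other hand, $\lambda_k^2\le3\sigma_k\|g_k\|/\eta_1$ by \eqref{short}.
\end{proof}

\begin{lemma}\label{Lcross}
In example \eqref{ex}, suppose that $\epsilon<|\varphi'|\le2\epsilon$ on an interval $[u_1,u_2]$ and that the first coordinate of $x_0$ is at most $u_1$. For small $\epsilon$, every implementation satisfies
\[
\Pr(S_\epsilon\le m)\le c\,\frac{1+m\epsilon W_\epsilon}{u_2-u_1}\qquad(m>0).
\]
\end{lemma}
\begin{proof}
Successful steps increase $u$, so $\|g_k\|$ is nonincreasing. By \eqref{short} they have length at most $c$. The run cannot stop while $u\le u_2$.

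Let $j_0$ be the first index for which $z_{j_0}$ has $u\ge u_1$. From stage $j_0$ on, $\|g_k\|\le2\epsilon$, and successful steps have length at most $c\sqrt\epsilon<1$. Each stage $j_0+i$, $i\ge1$, therefore starts with $\flag=0$ and makes exactly one draw $\zeta^{(i)}$. We use independent dummy draws for stages that are not performed. Since $j_0$ is a stopping time, \eqref{G} applies.

Let $i>J$. We claim that throughout stage $j_0+i$,
\[
\sigma_k\ge c\,\epsilon^{-1}\gamma_1^{\min\{G_i,J\}}.
\]
If $G_i\ge J$, this follows from $\sigma_k\ge\sigma_{\min}$. If $G_i<J$, then stage $j_0+i-G_i-1$ had a nonzero draw, and its successful iteration had parameter at least $c/\epsilon$ by Lemma \ref{Lex}. Since then the parameter has been reduced at most $G_i+1$ times, each time by a factor no smaller than $\gamma_1$. This proves the claim.

By \eqref{short}, stage $j_0+i$ moves the iterate by at most $c\,\epsilon b^{\min\{G_i,J\}}$. The step that enters $\{u\ge u_1\}$ and the stages $j_0,\dots,j_0+J$ together move it by at most $c+c(J+1)\sqrt\epsilon\le c$. Hence $S_\epsilon\le m$ implies
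\[
u_2-u_1\le c+c\,\epsilon\sum_{i\le m}b^{\min\{G_i,J\}}.
\]
By \eqref{G}, each term of the sum has expectation at most $W_\epsilon$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{Tlow}
For small $\epsilon$, every $p\in(0,1)$ and every implementation, the following hold.
\begin{itemize}
\item[i)] There is a convex function of the form \eqref{ex}, depending on $\epsilon$ but not on $p$ or on the implementation, for which $S_\epsilon\ge c\,\epsilon^{-2}/W_\epsilon$ with probability at least $1/2$.
\item[ii)] There is one such function, independent of $\epsilon$ as well, for which $S_\epsilon\ge c\,\epsilon^{-2}/(W_\epsilon\log^2(1/\epsilon))$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Let $x_0=0$, $u_1=0$ and $u_2=\Gamma/(4\epsilon)$. Put $\varphi'=-2\epsilon$ on $(-\infty,u_2]$, put $\varphi'(u_2+t)=-2\epsilon(1-3t^2+2t^3)$ for $t\in[0,1]$, and put $\varphi'=0$ afterwards. Then $0\le\varphi''\le3\epsilon$, the function $\varphi''$ is $12\epsilon$-Lipschitz, and $f(x_0)-\inf f=\Gamma/2+\epsilon$. So the requirements of \eqref{ex} hold for small $\epsilon$. Apply Lemma \ref{Lcross} with $m$ a small multiple of $\epsilon^{-2}/W_\epsilon$.

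ii) Let $\varphi(u)=a/\log u$ for $u\ge3$, continued to the left by its second-order Taylor polynomial at $3$, and let $x_0=(3,0)$. The requirements of \eqref{ex} hold for a small constant $a>0$. As $t\to0$, the solution $u(t)$ of $|\varphi'(u)|=t$ is asymptotic to $a/(t\log^2(1/t))$. Thus $[u(2\epsilon),u(3\epsilon/2)]$ has length at least $c/(\epsilon\log^2(1/\epsilon))$, and Lemma \ref{Lcross} applies as before.
\end{proof}

\begin{corollary}\label{Cglob}
Consider an implementation that satisfies Assumption \ref{Asig}, and take the worst case under Assumptions \ref{Af} and \ref{AB}.
\begin{itemize}
\item[i)] For fixed $p$, both $\E S_\epsilon$ and $\E K_\epsilon$ have exact order
\[
\begin{cases}
\epsilon^{-3/2-\log p/\log\gamma_1} & \text{if }p>\sqrt{\gamma_1},\\
\epsilon^{-2}/\log(1/\epsilon) & \text{if }p=\sqrt{\gamma_1},\\
\epsilon^{-2} & \text{if }p<\sqrt{\gamma_1}.
\end{cases}
\]
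\item[ii)] If $\bd$ depends on $\epsilon$, they are $O(\epsilon^{-3/2})$ if and only if $\bd=O(1/\log(1/\epsilon))$.
\end{itemize}
\end{corollary}
\begin{proof}
We use Theorems \ref{Tup} and \ref{Tlow}. In the three cases of i), $W_\epsilon$ has order $(p/\sqrt{\gamma_1})^J$, $J$ and $1$, respectively. The first of these has order $\epsilon^{\log p/\log\gamma_1-1/2}$.

For ii), \eqref{Wb} shows that $\sqrt\epsilon\,W_\epsilon$ stays bounded away from zero as $\epsilon\to0$ if and only if $\bd J=O(1)$. In that case $p\to1$, so the factor $1/p$ in Theorem \ref{Tup} is bounded.
\end{proof}

The exponent improves as $\gamma_1$ decreases, so one may try to reset the parameter after each success. No rule for decreasing it restores the optimal number of iterations for fixed $p$.

\begin{theorem}\label{Treset}
Modify Algorithm 2.1 so that any $\sigma_{k+1}\ge\sigma_{\min}$ may be selected after a successful iteration. On the example of Theorem \ref{Tlow} i), for small $\epsilon$, every implementation satisfies
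\[
\E K_\epsilon\ge c\,\bd\,\epsilon^{-3/2}\log(1/\epsilon).
\]
\end{theorem}
\begin{proof}
Lemma \ref{Lex} still holds. Call stage $j$ \emph{low} if $\tau_j\le\epsilon^{-1/2}$, and let $S'$ be the number of low stages with $2\le j\le S_\epsilon$. By \eqref{short}, a low stage moves the iterate by at most $c\,\epsilon^{1/2}$, and any other stage by at most $c\,\epsilon^{3/4}$. Hence
\[
\frac{\Gamma}{4\epsilon}\le c\,\epsilon^{1/2}(1+S')+c\,\epsilon^{3/4}S_\epsilon.
\]
So either $\E S_\epsilon\ge c\,\epsilon^{-7/4}$, which suffices, or $\E S'\ge c\,\epsilon^{-3/2}$.

Whether stage $j\ge2$ is low is decided before its single draw, which is nonzero with probability $\bd$. If it is nonzero, the parameter must rise from at most $\epsilon^{-1/2}$ to at least $c/\epsilon$, by factors at most $\gamma_3$. Thus $\E K_\epsilon\ge c\,\bd\log(1/\epsilon)\,\E S'$.
\end{proof}

\section{Convergence on strongly convex functions}\label{local}
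For strongly convex problems, quadratic convergence over $k_o$ consecutive iterations is obtained in \cite[Section 6]{BGM} with probability $p^{k_o}$. We now determine the long-run behavior. Near the solution, an accurate step multiplies the error by roughly $\sigma_k\|g_k\|$. A failure can return this product to order one, and quadratic convergence then starts afresh. A run of $i$ accurate stages gains about $2^i$ digits and has probability $p^i$. For $p=1/2$ these are the payoffs of the St.~Petersburg game \cite{Feller}.

For $0<\epsilon\le1/8$, put
\[
\ell=\log(1/\epsilon),\qquad M=\lceil\log_2\ell\rceil,\qquad
H_\epsilon=\frac{\ell\,\min\{M,1/\bd\}}{W(2,M)}.
\]

\begin{theorem}\label{Tlocup}
Let Assumptions \ref{Af} and \ref{AB} hold, and let $\nabla^2f\succeq\mu I$ on $\R^n$ with $\mu>0$. Every implementation satisfies $\E S_\epsilon\le cH_\epsilon/p$ and $\E K_\epsilon\le c\,\ell/p$.
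\end{theorem}
\begin{proof}
Let $x^*$ be the minimizer and put $r_j=(f(z_j)-f(x^*))^{1/2}$. This sequence is nonincreasing, $r_1\le\sqrt\Gamma$, and
\[
\sqrt{2\mu}\,r_j\le\|\nabla f(z_j)\|\le\sqrt{2\kappa}\,r_j,\qquad
\|z_j-x^*\|\le\sqrt{2/\mu}\,r_j.
\]
Put $\hat\tau_j=\max\{\tau_j,\bar\sigma\}$ and $y_j=\hat\tau_jr_j$. The first inequality in \eqref{sigmax} gives $y_j\le c_2$ for all $j\le S_\epsilon$.

Let $j<S_\epsilon$ be an accurate stage. By Lemma \ref{Lstage}, $\hat\tau_{j+1}\le\hat\tau_j$ and
\[
r_j^2-r_{j+1}^2\ge c\,r_{j+1}^{3/2}\hat\tau_j^{-1/2}\ge c\,r_{j+1}^2,
\]
where we used $\hat\tau_jr_{j+1}\le c_2$. So $r_{j+1}\le qr_j$ for a constant $q<1$. Moreover $\|z_{j+1}-z_j\|\le c\,r_j$, so Lemmas \ref{Liter} i) and \ref{Lstage} i) give $r_{j+1}\le c_3\hat\tau_jr_j^2$. In summary,
\begin{equation}\label{contr}
\frac{y_{j+1}}{y_j}\le\frac{r_{j+1}}{r_j}\le\min\{q,\ c_3y_j\}.
\end{equation}
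Choose $i_0\ge0$ with $c_2c_3q^{i_0}\le1/2$. If $R_j\ge i_0$, applying \eqref{contr} to the preceding accurate stages gives $c_3y_j\le2^{-2^{R_j-i_0}}$. Using the bound $q$ when $R_j<i_0$, we conclude that
\[
\log(r_j/r_{j+1})\ge c\,2^{R_j}
\]
for every accurate $j<S_\epsilon$. Since $r_j>\epsilon/\sqrt{2\kappa}$ for $j\le S_\epsilon$, these logarithms add up to at most $c\,\ell$. Lemma \ref{Lrun}, with base $2$, cutoff $M$ and $A=c\,\ell$, gives the first bound, because $2^M\le2\ell$.

If $p\ge1/2$, then $W(2,M)\ge M$, and otherwise $1/\bd\le2$. Thus $H_\epsilon\le2\ell$, and the second bound follows from \eqref{KS}.
\end{proof}

For the lower bound we take
\begin{equation}\label{ex2}
f(x)=\tfrac12\|x\|^2\ \text{ on }\R^2,\qquad \|x_0\|=\tfrac12,\qquad
B_k=I+\zeta_kQ_k,\qquad Q_k=ee_\perp^T+e_\perp e^T,
\end{equation}
where $e=x_k/\|x_k\|$ and $e_\perp$ is $e$ rotated by a right angle. In stage 1 we use $\zeta_k=0$. Each later draw is independent, equals $0$ with probability $p$, and equals each of $\pm4/5$ with probability $\bd/2$. These matrices are unbiased and have eigenvalues in $[1/5,9/5]$. The assumptions of Theorem \ref{Tlocup} hold whenever $\mu\le1$, $\kappa\ge2$ and $\Gamma\ge1/8$.

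\begin{theorem}\label{Tloclow}
Consider example \eqref{ex2} and any implementation with $\chi\le1/2$.
\begin{itemize}
\item[i)] For small $\epsilon$, $\E S_\epsilon\ge cH_\epsilon$.
\item[ii)] For small $\epsilon$, $\E K_\epsilon\ge c\,\bd\,\ell$.
\item[iii)] If $\epsilon=0$, the run is infinite, and almost surely $\limsup_k\gamma_3^k\|x_k\|>0$. In particular, the iterates do not converge $R$-superlinearly.
\end{itemize}
\end{theorem}
\begin{proof}
Consider a successful iteration $k$. Write $r=\|x_k\|$, $r_+=\|x_{k+1}\|$, $d=|\zeta_k|$ and $\lambda=\lambda_k$. Since $r_+<r$, we have $\|s_k\|<2r\le1$. Hence each stage $1+i$, $i\ge1$, starts with $\flag=0$ and makes exactly one draw $\zeta^{(i)}$. As before, we append dummy draws after termination.

We have
\[
\nabla m_k(s_k)=x_{k+1}+(\zeta_kQ_k+\lambda I)(x_{k+1}-x_k),
\]
and the norm of this vector is at most $\frac12\lambda\|s_k\|\le\frac12\lambda(r+r_+)$. Also $\|(\zeta_kQ_k+\lambda I)x_k\|=r\sqrt{d^2+\lambda^2}$. The triangle inequality gives
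\begin{equation}\label{rplus}
r_+\ge\frac{\max\{d,\lambda\}}{2+2d+3\lambda}\,r.
\end{equation}

Suppose that $d=4/5$. Then \eqref{rplus} gives $r_+\ge r/8$. Let $w$ be a unit eigenvector of $B_k$ for the eigenvalue $1/5$. It satisfies $|w^Tx_k|=r/\sqrt2$. Taking the component of $\nabla m_k(s_k)$ along $w$, we obtain
\[
r/\sqrt2\le\left(\tfrac15+\tfrac32\lambda\right)\|s_k\|\le\left(\tfrac25+3\lambda\right)r,
\]
so $\lambda>1/10$. Therefore
\begin{equation}\label{bad}
r_+\ge r/8\quad\text{and}\quad\sigma_kr\ge1/20\qquad\text{if }\zeta_k\ne0.
\end{equation}

Suppose that $d=0$. Then $r\le(1+\frac32\lambda)\|s_k\|$, so $\sigma_kr\le\lambda(1+\frac32\lambda)$. If $\lambda\le1$, \eqref{rplus} gives $r_+\ge\lambda r/5\ge\frac{2}{25}\sigma_kr^2$. If $\lambda>1$, it gives $r_+\ge r/5$. For both values of $d$ we thus have
\begin{equation}\label{all}
r_+\ge\tfrac1{13}\min\{1,\sigma_kr\}\,r.
\end{equation}

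i) Put $r_j=\|z_j\|$, $y_j=\min\{1,\tau_jr_j\}$ and $t_j=\log(13/(\gamma_1y_j))$. At the successful iteration of stage $j$ we have $\sigma_k\ge\tau_j$ and $\tau_{j+1}\ge\gamma_1\sigma_k$. So \eqref{all} gives $y_{j+1}\ge\gamma_1y_j^2/13$, and
\[
\log(r_j/r_{j+1})\le t_j,\qquad t_{j+1}\le2t_j.
\]
After a nonzero draw, \eqref{bad} gives $y_{j+1}\ge\gamma_1/160$, so $t_{j+1}\le c$. Also $t_1\le c$. It follows that $t_{1+i}\le c\,2^{G_i}$. Hence there is $c_4\in(0,1]$ such that, for small $\epsilon$, the event $S_\epsilon\le m$ implies
\begin{equation}\label{need}
\sum_{i\le m}2^{G_i}\ge c_4\ell.
\end{equation}
Inequality \eqref{need} remains true if the terms with $G_i>M$ are dropped. Indeed, any such term is preceded by one with $G_i=M$, and $2^M\ge\ell$. By \eqref{G} and Markov's inequality,
\[
\Pr(S_\epsilon\le m)\le\frac{(1+m\bd)\,W(2,M)}{c_4\ell}.
\]
If $W(2,M)\le c_4\ell/4$, take $m=c_4\ell/(4\bd\,W(2,M))$. The probability is then at most $1/2$, and $\E S_\epsilon\ge m/2\ge cH_\epsilon$. Otherwise $H_\epsilon\le4M/c_4$. In that case \eqref{need} and $G_i\le i-1$ give $2^{S_\epsilon}\ge c_4\ell$, so $S_\epsilon\ge M/2$ for small $\epsilon$.

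ii) By \eqref{all}, $r_{j+1}\ge c\,r_j^2$. Let $j$ be the first index with $r_j\le\epsilon^{1/3}$. It is almost surely finite by Theorem \ref{Tlocup}. For small $\epsilon$ we have $j\ge2$ and $r_j\ge c\,\epsilon^{2/3}>\epsilon$, so stage $j$ is performed. With probability $\bd$ its draw is nonzero. Its successful iteration $k$ then satisfies $\sigma_0\gamma_3^k\ge\sigma_k\ge\epsilon^{-1/3}/20$ by \eqref{bad}, and so $k\ge c\,\ell$.

iii) By \eqref{all}, no iterate is zero. Almost surely infinitely many draws are nonzero. At the corresponding successful iterations, \eqref{bad} gives $\|x_k\|\ge\gamma_3^{-k}/(20\sigma_0)$.
\end{proof}

\begin{corollary}\label{Cloc}
Let $\chi\le1/2$, and take the worst case under the assumptions of Theorem \ref{Tlocup} with $\mu\le1$, $\kappa\ge2$ and $\Gamma\ge1/8$.
\begin{itemize}
\item[i)] For fixed $p$, $\E K_\epsilon$ has exact order $\ell$. The exact order of $\E S_\epsilon$ is $\ell^{\,\log_2(1/p)}$ if $p>1/2$, is $\ell/\log\ell$ if $p=1/2$, and is $\ell$ if $p<1/2$.
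\item[ii)] If $\bd$ depends on $\epsilon$, then $\E S_\epsilon=O(\log\ell)$ if and only if $\bd=O(1/\log\ell)$.
\end{itemize}
\end{corollary}
\begin{proof}
In the three cases of i), $W(2,M)$ has order $\ell^{1+\log_2p}$, $\log\ell$ and $1$, respectively.

For ii), put $t=\bd M\le M$. If $t$ is bounded, then $p\to1$, and \eqref{Wb} gives $H_\epsilon=O(M)$. If $t\to\infty$ along a sequence of tolerances, then \eqref{Wb} gives $M/H_\epsilon\le c\,t\,(2^{-M/2}+e^{-t/2})\to0$ along that sequence.
\end{proof}

No bound in expectation of this kind holds for the second-order variant in \cite[Section 5]{BGM}, which continues at a stationary point if $\lambda_{\min}(B_k)<-\epsilon_H$. Take $f(u,v)=u^2/2+\cos v$, $x_0=0$ and $\epsilon_H<1$. Let each draw return $\mathrm{diag}(-1,1)$ with probability $\bd$, and the exact Hessian otherwise. With probability $\bd^2$ the first two draws fail. The model minimizers are then $(\pm1/\sigma_k,0)$, all of which increase $f$, and with these steps the run never ends.

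\section{Finite sum minimization}\label{fs}
The matrices in \eqref{ex} arise from uniform subsampling with a fixed sample size. Let $N\ge3$, let $f$ be as in Theorem \ref{Tlow}, and define the terms of \eqref{sum} by
\[
\phi_1=f+\tfrac\kappa2uv,\qquad \phi_2=f-\tfrac\kappa2uv,\qquad \phi_3=\dots=\phi_N=f.
\]
Average the Hessians of $D<N$ terms chosen uniformly without replacement. The result is exact unless precisely one of $\phi_1,\phi_2$ is chosen. This is example \eqref{ex} with
\[
\zeta_*=\frac{\kappa}{2D},\qquad \bd=\frac{2D(N-D)}{N(N-1)}.
\]
For $N=10$ and $D=9$ we get $\bd=0.2$. If $\gamma_1=0.5$, Theorem \ref{Tlow} i) gives a lower bound with exponent $3/2+\log_2(5/4)=1.8219\ldots$, although nine tenths of the data are used and four draws out of five are exact.

These are the values of $\bd$ and $\gamma_1$ in the experiments of \cite{BGM}. The sample size prescribed there, however, grows as $C_k$ decreases, and this also limits the size of a failure. We describe such information by a tail bound.

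\begin{assumption}\label{Atail}
There is a nonincreasing function $\Psi:[1,\infty)\to[0,1)$, independent of $\epsilon$, with the following property. Every matrix drawn in Step 2 satisfies $\|B_k\|\le\kappa$ and, conditionally on the history before the draw,
\[
\Pr(\|\Delta_k\|>tC_k)\le\Psi(t)\qquad(t\ge1).
\]
\end{assumption}

\begin{theorem}\label{Ttail}
Under Assumptions \ref{Af}, \ref{Asig} and \ref{Atail}, $\E K_\epsilon=O(\epsilon^{-3/2})$ in each of the following cases:
\begin{itemize}
\item[a)] $\int_1^\infty\Psi(t)\,dt/t<\infty$;
\item[b)] $\Psi(t)=O(1/\log t)$ as $t\to\infty$, and each $s_k$ is a global minimizer of $m_k$.
\end{itemize}
Conversely, suppose that $\Psi(t)\log t$ is unbounded. Then for every implementation, the worst case of $\epsilon^{3/2}\,\E S_\epsilon$ under Assumptions \ref{Af} and \ref{Atail} is unbounded as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Let $\epsilon$ be small, let $J$ be as in \eqref{J}, and put $w=J+1$. Note that $\Pr(\xi_j>t\mid\F_{j-1})\le\Psi(t)$. In each case we construct events $\mathcal E_j$ such that $\Pr(\mathcal E_j\mid\F_{j-1})\ge c$, and such that in every run $\mathcal E_j$ occurs for at most $c\,\epsilon^{-3/2}$ indices with $j+w<S_\epsilon$. This gives
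\[
c\,\E S_\epsilon\le\sum_{j\ge1}\Pr(\mathcal E_j\cap\{S_\epsilon\ge j\})\le c\,\epsilon^{-3/2}+w+1,
\]
and the bound on $\E K_\epsilon$ follows from \eqref{KS}.

a) By the integral test, there is $t_0\ge1$ with $\sum_{i\ge0}\Psi(t_0\gamma_1^{-i})\le1/2$. Let $\mathcal E_j$ be the event that $\xi_{j+w-i}\le t_0\gamma_1^{-i}$ for $0\le i\le w$. Its conditional probability is at least $1/2$. Suppose that it occurs and that $j+w<S_\epsilon$. Then \eqref{sigmax} and \eqref{rec} give $\tau_{j+w}\le\bar\sigma t_0/\gamma_1$. Since $\xi_{j+w}\le t_0$, Lemma \ref{Lstage} shows that stage $j+w$ decreases $f$ by at least $c\,\epsilon^{3/2}$. There are at most $c\,\epsilon^{-3/2}$ such stages.

b) Let $\mathcal E_j$ be the event that $\xi_i\le\epsilon^{-1/8}$ for $j\le i\le j+w$. Its conditional probability is at least $(1-\Psi(\epsilon^{-1/8}))^{w+1}\ge c$. Suppose that it occurs and that $j+w<S_\epsilon$.

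Assume first that $\|\nabla f(z_{i+1})\|\ge\epsilon^{5/8}$ for some $i$ with $j\le i<j+w$. By Lemma \ref{Lstage} and \eqref{sigmax}, stage $i$ decreases $f$ by at least
\[
c\,\epsilon^{15/16}\min\{\epsilon^{1/2},\epsilon^{3/16}\}=c\,\epsilon^{23/16}.
\]
This accounts for at most $c\,w\,\epsilon^{-23/16}\le c\,\epsilon^{-3/2}$ indices $j$.

Otherwise, in each stage $i$ with $j<i\le j+w$, any matrix drawn with $\flag=0$ has $\|\Delta_k\|\le\sqrt\epsilon$. Fix such a stage and let $k'$ be its successful iteration. We have
\begin{equation}\label{long}
\sigma_{k'}\|s_{k'}\|^2\ge c\,\epsilon.
\end{equation}
If $\flag=1$ at iteration $k'$, this is Lemma \ref{Liter} i). If $\flag=0$, it follows from \eqref{b4} and $\sqrt\epsilon\,\|s_{k'}\|\le\frac12\epsilon+\frac12\|s_{k'}\|^2$.

We claim that every iteration $k$ of the stage with $\rho_k<\eta_2$ has $\sigma_k\le c$. It suffices to treat the last one. If $\flag=1$ there, the claim is Lemma \ref{Liter} ii). If $\flag=0$, then $k'\in\{k,k+1\}$, the matrix is the same at both iterations, and $\sigma_{k'}\le\gamma_3\sigma_k$. Moreover $\|s_{k'}\|\le\|s_k\|$. For $k'=k+1$ this is obtained by adding $m_k(s_k)\le m_k(s_{k'})$ and $m_{k'}(s_{k'})\le m_{k'}(s_k)$. Hence \eqref{long} gives $\lambda_k^2\ge c\,\sigma_k\epsilon$. By \eqref{b3}, either $\sigma_k\le L/(1-\eta_2)$ or $\lambda_k\le3\sqrt\epsilon/(1-\eta_2)$. In both cases $\sigma_k\le c$.

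The argument of Lemma \ref{Lstage} i) now gives $\sigma_{k'}\le\max\{\tau_i,c\}$ and $\tau_{i+1}\le\max\{\gamma_1\tau_i,c\}$. Applying this to the $J$ stages $j+1,\dots,j+w-1$, we obtain $\tau_{j+w}\le c$. By \eqref{b1} and \eqref{long}, stage $j+w$ decreases $f$ by at least $c\,\epsilon^{3/2}$. This again accounts for at most $c\,\epsilon^{-3/2}$ indices.

For the converse, take the example of Theorem \ref{Tlow} i) with $\zeta_*=\kappa/2$. Before termination $C_k\ge\min\{C,\alpha(1-\theta)\epsilon\}$, so $\|\Delta_k\|/C_k\le c_5/\epsilon$ for some $c_5\ge1$. With $\bd=\Psi(c_5/\epsilon)\in(0,1)$, Assumption \ref{Atail} holds. Since $\bd J$ is unbounded, \eqref{Wb} gives $\liminf_{\epsilon\to0}\sqrt\epsilon\,W_\epsilon=0$, and Theorem \ref{Tlow} completes the proof.
\end{proof}

With global model minimizers and Assumption \ref{Asig}, the condition $\Psi(t)=O(1/\log t)$ is therefore necessary and sufficient for the optimal order.

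We apply the theorem to the following Bernstein bound, which is \cite[Lemma 6.1]{BGM} and comes from \cite{BGMT}. Let $\max_i\|\nabla^2\phi_i(x_k)\|\le\kappa_\phi$, $C_k>0$ and $\bd\in(0,1)$. If $B_k$ is the average Hessian over a uniformly random sample $\mathcal D_k$ with
\begin{equation}\label{size}
|\mathcal D_k|\ge\min\left\{N,\ \left\lceil\frac{4\kappa_\phi}{C_k}\Big(\frac{2\kappa_\phi}{C_k}+\frac13\Big)\log\frac{2n}{\bd}\right\rceil\right\},
\end{equation}
then $\Pr(\|\Delta_k\|>C_k)\le\bd$.

\begin{corollary}
Let $f$ be given by \eqref{sum} with $\|\nabla^2\phi_i\|\le\kappa$ for all $i$, and let Assumptions \ref{Af} and \ref{Asig} hold. If Step 2 draws a new sample satisfying \eqref{size} with a fixed $\bd\in(0,1)$, then $\E K_\epsilon=O(\epsilon^{-3/2})$, uniformly in $n$ and $N$.
\end{corollary}
\begin{proof}
For $t\ge1$, the right-hand side of \eqref{size} does not increase when $(C_k,\bd)$ is replaced by $(tC_k,\bd^{\,t})$. Hence Assumption \ref{Atail} holds with $\Psi(t)=\bd^{\,t}$, and Theorem \ref{Ttail} a) applies.
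\end{proof}

\section{Related work}\label{rel}
The high-probability bounds in \cite{BGM} and in Xu, Roosta and Mahoney \cite{XRM} are obtained on the event that every draw is accurate. They therefore ask for a failure probability that is polynomially small in $\epsilon$. Corollary \ref{Cglob} gives the exact requirement for the algorithm of \cite{BGM}. It also shows that the exponent in the deterministic $O(\epsilon^{-2})$ bound of \cite[Section 6]{BGM} is attained when $p<\sqrt{\gamma_1}$, even if the successful draws are exact.

Probabilistically accurate models were studied for trust-region methods by Bandeira, Scheinberg and Vicente \cite{BSV}. Cartis and Scheinberg \cite{CS} proved an expected $O(\epsilon^{-3/2})$ bound for ARC when $p>1/2$. Bellavia and Gurioli \cite{BG} extended it to the dynamic accuracy rule and to inexact gradients, and theirs is the work closest to ours. Scheinberg and Xie \cite{SX} obtained tail bounds on the number of iterations. All these analyses require a conditional probability of accuracy at every iteration, including those that follow a rejection. The logarithm of the regularization parameter can then be compared with a random walk that drifts downwards. Algorithm 2.1 does not satisfy this hypothesis, and Theorem \ref{Tlow} shows that the hypothesis cannot be weakened to one on each newly drawn matrix. Since the accurate matrices in our examples are exact, the lower bounds do not depend on the dynamic rule. Their proofs also apply to the cubic method of Birgin et al.\ \cite{Birgin} when its Hessian is replaced by one random draw per accepted iterate.

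Examples of slow convergence with exact derivatives were given by Cartis, Gould and Toint \cite{CGT}; see also \cite{Toint}. We borrow from them the idea of an essentially one-dimensional function whose slope stays just above the tolerance. The probabilistic ingredients are classical. Success runs and the St.~Petersburg game are treated in \cite{Feller}, and recursion \eqref{rec}, on a logarithmic scale, is of the random exchange type studied in \cite{HN}.

Lower bounds for arbitrary algorithms \cite{CDHS,Zhou,Wu} and trade-offs between gradient and Hessian queries \cite{Adil} address a different question. They do provide a benchmark: under Assumption \ref{Af}, $O(\epsilon^{-7/4})$ gradients suffice without any Hessian \cite{LiLin}. By Theorem \ref{Tlow}, the worst case of Algorithm 2.1 under Assumption \ref{AB} has a larger order than this for every fixed $p<\gamma_1^{1/4}$.

\section{Conclusions and perspectives}
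For ARC with dynamic Hessian accuracy, a fixed probability of accuracy does not by itself preserve either the $O(\epsilon^{-3/2})$ bound or superlinear convergence. The cause is that a matrix is kept until a step is accepted. Under the assumptions stated above, we have determined the exact order of both losses and the failure probabilities at which the optimal numbers of successful iterations are recovered. A very weak bound on the size of failures restores the global order, and the Bernstein sample size provides one.

Two questions remain open. For steps that are not global model minimizers, Theorem \ref{Ttail} leaves a gap between the sufficient condition $\int_1^\infty\Psi(t)\,dt/t<\infty$ and the necessary condition $\Psi(t)=O(1/\log t)$. Also, the matrices in \eqref{ex2} depend on the direction of the iterate, and we have not shown that the rates of Corollary \ref{Cloc} are attained by subsampling a fixed finite sum.

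\end{document}
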